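\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\stmt}[1]{\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textsc{#1}}

\title{Singular margins in three dimensions with prescribed correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A law with finite positive variance is $n$-universal if every correlation matrix of order $n$ is attained by a random vector all of whose margins are this law. We prove that there exist 3-universal laws which are continuous and purely singular. They even form a dense $G_\delta$, for weak convergence, among the centered 3-universal laws on $[-1,1]$. Three is the last dimension where this can happen: every 4-universal law is absolutely continuous, apart from a possible atom at its mean.
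\end{abstract}

\section{Introduction}

Suppose that one has to simulate $(X_1,\ldots,X_n)$ with a common marginal law $\mu$ and a given correlation matrix. Following Devroye and Letac (2010), a law $\mu$ with finite positive variance is called \textit{$n$-universal} when such a vector exists whatever the matrix. They proved that the beta laws $\beta_{k,k}$ with $k\geq 1/2$ and the symmetric unimodal laws are 3-universal, and they observed that a law with finite support is not.

Later work has concentrated on raising the dimension for these margins. Devroye and Letac (2015) showed that the arcsine law $\beta_{1/2,1/2}$ is 5-universal and that the uniform law is 9-universal. Wang, Wang and Wang (2019) showed that the uniform law is not 12-universal. The values 9 and 5 are now known to be exact, by Wang and Zhang (2026) and Phillips (2026) respectively.

Here we keep the dimension at three and ask how far the class of margins can be enlarged. To our knowledge, all the 3-universal laws found so far are, after centering, projections of a rotation invariant probability on the plane (see also Joe, 2006). They are thus laws of products $\rho\cos\Theta$, where $\Theta$ is a uniform angle independent of $\rho$, and they have a density outside the origin. One may suspect that 3-universality forces such a density. We show that it does not, and that one more dimension does:
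\begin{itemize}
\item There are 3-universal laws which have no atoms and are carried by a set of Lebesgue measure zero. In the sense of Baire, most centered 3-universal laws on $[-1,1]$ are of this kind (Theorem 3.1).
\item For $n\geq 4$, an $n$-universal law is absolutely continuous, except possibly for an atom at its mean (Theorem 4.1).
\item A 3-universal law gives no mass to a set which avoids its mean and has packing dimension less than $1/2$ (Theorem 4.3).
\end{itemize}
In particular, dimensions three and four have different universal laws. The rotation invariant construction cannot detect this, since it works equally well for $n=3,4,5$.

The first statement also has an additive form. There is one singular continuous law $\mu$ such that, for every triangle with sides $a,b,c$, some $X,Y,Z$ with law $\mu$ satisfy $aX+bY+cZ=0$. This property of the three rescaled laws is called joint mixability; see Wang and Wang (2016) for the symmetric unimodal case.

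Our construction borrows two classical devices. Singular measures built from lacunary frequencies go back to Riesz (1918), and those built by small changes at each scale to Piranian (1966) and Kahane (1969). The use of products of directional derivatives or differences to produce functions with vanishing projections is standard in tomography (see, e.g., Smith, Solmon and Wagner, 1977). The difficulty in our problem is that one law must serve for all triangles, however flat.

\section{Facts about $\mathcal{R}_n$ and projections of planar measures}

Let $\mathcal{R}_n$ be the set of correlation matrices of order $n$. For $n\geq 2$ an $n$-universal law attains the correlation $-1$, so it is symmetric about its mean. From now on this mean is $0$.

The matrices attained with margins $\mu$ form a convex set, as one sees by mixing. This set is closed, because the joint laws with margins $\mu$ are tight and make the products $X_iX_j$ uniformly integrable. An extreme point of $\mathcal{R}_n$ of rank $k$ satisfies $k(k+1)/2\leq n$ (Ycart, 1985). For $n\leq 5$, therefore, $\mu$ is $n$-universal as soon as it attains the matrices
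\begin{equation}\label{cos}
(\cos(\varphi_i-\varphi_j))_{1\leq i,j\leq n},\qquad \varphi_1,\ldots,\varphi_n\ \mbox{distinct modulo}\ \pi .
\end{equation}

Put $u_\varphi=(\cos\varphi,\sin\varphi)$ and $u_\varphi^\perp=(-\sin\varphi,\cos\varphi)$. For a finite signed measure $G$ on $\R^2$, denote by $P_\varphi G$ its image by $v\mapsto\langle v,u_\varphi\rangle$. We identify absolutely continuous measures with their densities, so that
$$P_\varphi G(x)=\int G(xu_\varphi+yu_\varphi^\perp)\,dy .$$
The next lemma is essentially the planar case of Theorem 2.2 of Wang, Wang and Wang (2019) and of Lemma 2.1 of Phillips (2026).

\stmt{Lemma 2.1.} Let $n\geq 3$. A symmetric law $\mu$ with variance $s^2\in(0,\infty)$ attains the matrix (\ref{cos}) if and only if there is a probability $G$ on $\R^2$ with $P_{\varphi_i}G=\mu$ for all $i$.

\stmt{Proof.} Let $(X_1,\ldots,X_n)$ attain (\ref{cos}). Define $V$ by $\langle V,u_{\varphi_i}\rangle=X_i$ for $i=1,2$. If $u_{\varphi_j}=au_{\varphi_1}+bu_{\varphi_2}$, then $\E(X_j-aX_1-bX_2)^2=0$. Hence $X_j=\langle V,u_{\varphi_j}\rangle$, and we take for $G$ the law of $V$.

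Conversely, let $V\sim G$. The quadratic forms $\E\langle V,u\rangle^2$ and $s^2|u|^2$ agree on three distinct lines, so they are equal. Thus the variables $\langle V,u_{\varphi_i}\rangle$ have correlation matrix (\ref{cos}). $\square$

\head{The case $n=3$.} Three distinct lines through the origin cut a half-turn into angles $\alpha\leq\beta\leq\pi-\alpha-\beta$. Since $\mu$ is symmetric, the orientation of each line is irrelevant. After an isometry we may therefore take
$$\varphi_1=0,\quad\varphi_2=\alpha,\quad\varphi_3=-\beta,\qquad
(\alpha,\beta)\in\mathcal{T}=\{0<\alpha\leq\beta,\ \alpha+2\beta\leq\pi\}.$$
We write $P_i=P_{\varphi_i}$, $x_i=\langle v,u_{\varphi_i}\rangle$ and $y_i=\langle v,u_{\varphi_i}^\perp\rangle$ for $i=1,2,3$. On $\mathcal{T}$ we have
\begin{equation}\label{sines}
\sin\alpha\geq\frac{2\alpha}{\pi},\qquad \sin(\beta+\varphi)\geq\sin\beta\geq\frac{2\beta}{\pi}\quad(0\leq\varphi\leq\alpha).
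\end{equation}
A \textit{coupling} of a finite measure $\mu$ at $(\alpha,\beta)$ is a nonnegative measure $G$ with $P_1G=P_2G=P_3G=\mu$.

Let $\mathcal{U}$ be the set of symmetric probabilities on $[-1,1]$ having a coupling at every point of $\mathcal{T}$. By the above, $\mathcal{U}$ consists of the centered 3-universal laws on $[-1,1]$ and the point mass at $0$. At a fixed $(\alpha,\beta)$ their couplings are carried by a fixed parallelogram. Hence $\mathcal{U}$ is closed for weak convergence, and is a compact metrizable space.

Finally, let $D$ be the open unit disk. The density obtained from the theorem of Archimedes,
\begin{equation}\label{arch}
A(v)=\frac{\mathbf{1}_D(v)}{2\pi\sqrt{1-|v|^2}}\ \geq\ \frac{1}{2\pi}\mathbf{1}_D(v),
\end{equation}
satisfies $P_\varphi A=\frac12\mathbf{1}_{(-1,1)}$ for all $\varphi$.

\section{Construction}

This section proves the following result.

\stmt{Theorem 3.1.} The laws which have no atoms and are singular with respect to Lebesgue measure form a dense $G_\delta$ subset of $\mathcal{U}$. In particular, there exist singular continuous 3-universal laws.

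\head{A particular case: three fixed lines.} Suppose that a density $q$ has a coupling $G$ at $(\alpha,\beta)$ whose Fourier transform has compact support. For large $N$ this support misses the lines $\R u_{\varphi_i}\pm Nu_{\varphi_j}$ with $j\neq i$, which means that $P_i[G\cos Nx_j]=0$. Therefore
$$G\cdot\left(1+\tfrac13\cos Nx_1+\tfrac13\cos Nx_2+\tfrac13\cos Nx_3\right)$$
is a coupling of $q(x)(1+\frac13\cos Nx)$. Repeating the operation gives a Riesz product.

\head{Comments.} This argument needs $N\alpha$ to be large, whereas we must choose $N$ before we know the angles. We shall find substitutes when $N\beta$ is very small (Lemma 3.4), and when $N\beta$ is large and $N\alpha$ is very small (Lemma 3.5). Each frequency then has an interval of bad angles, and we make these intervals disjoint. A given pair $(\alpha,\beta)$ is then bad for at most two frequencies. If the density depends very little on each single frequency, these two can be left out, and put back at the end by Lemma 3.3.

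\head{Signed corrections.} Let $\|\cdot\|_\ell$ be the largest supremum norm of the derivatives of order at most $\ell$. For $0<b<1$, let $\mathcal{E}_b$ be the space of even $C^\infty$ functions on $\R$ vanishing outside $[-b,b]$. A function on the plane is called even if it is invariant by $v\mapsto -v$.

For $e\in\mathcal{E}_b$ define
\begin{equation}\label{radial}
g_e(v)=-\frac{1}{2\pi}\int_{-\infty}^{\infty}\frac{e'(\sqrt{|v|^2+z^2})}{\sqrt{|v|^2+z^2}}\,dz .
\end{equation}
This function is continuous, radial, and zero for $|v|\geq b$. Polar coordinates in the variables $(y,z)$ give $P_\varphi g_e(x)=-\int_{|x|}^\infty e'(t)dt=e(x)$ for all $\varphi$. Consequently $\widehat{g_e}(\xi)=\widehat e(|\xi|)$, and Fourier inversion gives
\begin{equation}\label{radbound}
\|g_e\|_\ell\leq C_\ell\|e\|_{\ell+3}.
\end{equation}

\stmt{Lemma 3.2.} Let $(\alpha,\beta)\in\mathcal{T}$, and let $e_1,e_2,e_3\in\mathcal{E}_b$ have the same integral. There is an even smooth function $\sigma$, supported in $\{|v|\leq(1+b)/2\}$, such that $P_i\sigma=e_i$ for $i=1,2,3$ and, for all $\ell\geq 0$,
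$$\|\sigma\|_\ell\leq C_{b,\ell}\left(\|e_1\|_{\ell+3}+\frac{\|e_2-e_1\|_\ell}{\alpha\beta}+\frac{\|e_3-e_1\|_\ell}{\beta^2}\right).$$

\stmt{Proof.} For $i=2,3$ the function $e_i-e_1$ has zero integral and zero first moment. It is therefore equal to $H_i''$ for some $H_i\in\mathcal{E}_b$, with $\|H_i\|_{\ell+2}\leq 4\|e_i-e_1\|_\ell$. Fix an even smooth probability density $\kappa$ supported in $\{|y|\leq(1-b)/2\}$. Let $\partial_j$ be the derivative along $u_{\varphi_j}^\perp$. For smooth $F$ with compact support we have $P_i\partial_jF=\sin(\varphi_i-\varphi_j)(P_iF)'$. Thus, if $\{i,j,k\}=\{1,2,3\}$, the function
$$\sigma_i=\frac{\partial_j\partial_k\,[H_i(x_i)\kappa(y_i)]}{\sin(\varphi_i-\varphi_j)\sin(\varphi_i-\varphi_k)}$$
satisfies $P_i\sigma_i=e_i-e_1$ and $P_j\sigma_i=P_k\sigma_i=0$. Take $\sigma=g_{e_1}+\sigma_2+\sigma_3$ and use (\ref{sines}) and (\ref{radbound}). $\square$

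\medskip
When the prescribed projections are all equal, there is a bound which involves neither the angles nor any derivative.

\stmt{Lemma 3.3.} Let $e\in\mathcal{E}_b$ and let $\varphi_1,\ldots,\varphi_n$ be arbitrary. There is a function $\sigma$ supported in $D$ such that $P_{\varphi_i}\sigma=e$ for all $i$ and $\|\sigma\|_0\leq B_{b,n}\|e\|_0$, where $B_{b,n}$ depends only on $b$ and $n$.

\stmt{Proof.} Fix a smooth probability density $\kappa$ supported in $\{|y|\leq(1-b)/(n+1)\}$, and put
$$T_iF(v)=\int F(v-yu_{\varphi_i}^\perp)\kappa(y)\,dy.$$
These operators commute, do not increase $\|\cdot\|_0$, and satisfy $P_{\varphi_i}(I-T_i)=0$. Hence
$$\sigma=g_e-\prod_{i=1}^n(I-T_i)g_e=\sum_{\emptyset\neq J\subset\{1,\ldots,n\}}(-1)^{|J|+1}\Big(\prod_{i\in J}T_i\Big)g_e$$
has the required projections and support. It remains to bound $T_ig_e$. Put $\bar\kappa_y(r)=\frac{1}{2\pi}\int_0^{2\pi}\kappa(y-r\cos\omega)d\omega$. From (\ref{radial}), polar coordinates and an integration by parts,
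\begin{eqnarray*}
T_ig_e(xu_{\varphi_i}+yu_{\varphi_i}^\perp)&=&-\int_0^b\frac{d}{dr}\left[e(\sqrt{x^2+r^2})\right]\bar\kappa_y(r)\,dr\\
&=&e(x)\kappa(y)+\int_0^be(\sqrt{x^2+r^2})\,\bar\kappa_y'(r)\,dr .
\end{eqnarray*}
So $\|T_ig_e\|_0\leq(\|\kappa\|_0+\|\kappa'\|_0)\|e\|_0$. $\square$

\head{Almost positive couplings.} Let $\delta>0$, $\mathcal{C}\subset\mathcal{T}$ and $q\in\bigcup_{b<1}\mathcal{E}_b$. We say that $q$ is \textit{$\delta$-good on $\mathcal{C}$} if there are a number $b<1$ and even smooth functions $G=G_{\alpha,\beta}$, indexed by $(\alpha,\beta)\in\mathcal{C}$, such that
\begin{itemize}
\item[(a)] $P_1G=P_2G=P_3G=q$ and $G\geq-\delta\mathbf{1}_D$;
\item[(b)] $G$ vanishes outside $\{|x_1|,|x_2|,|x_3|\leq b\}$;
\item[(c)] the $G_{\alpha,\beta}$ have a common compact support, and $\sup_{\mathcal{C}}\|G_{\alpha,\beta}\|_\ell<\infty$ for each $\ell$.
\end{itemize}
A function which is $\delta$-good on two sets is $\delta$-good on their union. In the next two proofs, an estimate $O(\cdot)$ for a function holds in each norm $\|\cdot\|_\ell$. Its constant may depend on $\ell$ and on the data of the lemma, but never on the angles. Any dependence on the auxiliary parameters $L$ and $N$ is shown by a subscript.

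\stmt{Lemma 3.4.} Let $q\in\mathcal{E}_b$ be nonnegative and let $\delta>0$. There is $\varepsilon>0$ such that $q$ is $\delta$-good on $\{(\alpha,\beta)\in\mathcal{T}:\beta\leq\varepsilon\}$.

\stmt{Proof.} The function $Q(x)=\int_x^\infty tq(t)dt$ is nonnegative and belongs to $\mathcal{E}_b$. Let $\kappa$ be an even smooth probability density with compact support and variance 1, and let $\kappa_L(y)=\kappa(y/L)/L$. For $0<L<1$ consider the nonnegative function
$$F(x,y)=q(x)\kappa_L(y)+L^2Q(x)\kappa_{1/L}(y).$$
Differentiate $\int h(x\cos\varphi+y\sin\varphi)F\,dxdy$ at $\varphi=0$, for a test function $h$. The first derivative is $0$ and the second is $\int(y^2h''-xh')F\,dxdy$. Since $Q'=-xq$, this gives
$$\partial_\varphi^2P_\varphi F|_{\varphi=0}=(L^2q+Q)''+(xq+L^2xQ)'=L^2\left(q''+(xQ)'\right).$$
By Taylor's formula, the errors $e_i=P_iF-q$ satisfy
$$e_1=L^2Q,\qquad e_2-e_1=O(L^2\alpha^2)+O_L(\alpha^3),\qquad e_3-e_1=O(L^2\beta^2)+O_L(\beta^3).$$
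They are even and have the same integral. If $\beta$ is small enough in terms of $L$, then $|x_i|\leq b'=(1+b)/2$ on the support of $F$, so that $e_i\in\mathcal{E}_{b'}$. Since $\alpha\leq\beta$, Lemma 3.2 provides a correction $\sigma=O(L^2)+O_L(\beta)$. Choose first $L$ and then $\varepsilon$ so that $\|\sigma\|_0\leq\delta$ for $\beta\leq\varepsilon$. The functions $G=F-\sigma$ satisfy (a), (b) and (c). $\square$

\stmt{Lemma 3.5.} Let $q$ be $\delta$-good on $\mathcal{C}$ and let $\varepsilon>0$. Let $d(x,\theta)$ be smooth and $2\pi$-periodic in $\theta$, with
$$|d|\leq\tfrac13,\qquad d(-x,-\theta)=d(x,\theta),\qquad\int_0^{2\pi}d(x,\theta)\,d\theta=0 .$$
Put $d_N(x)=d(x,Nx)$. For every sufficiently large $N$ there is $\varepsilon'\in(0,\varepsilon)$ such that $q(1+d_N)$ is $3\delta$-good on
$$\{(\alpha,\beta)\in\mathcal{C}:\ \beta\geq\varepsilon,\ \alpha\notin(\varepsilon',\varepsilon)\}.$$

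\stmt{Proof.} Let $G=G_{\alpha,\beta}$ and $b$ be as in the definition. We first claim that, uniformly for $|\sin(\omega-\varphi)|\geq 2\varepsilon/\pi$,
\begin{equation}\label{osc}
P_\varphi[G\,d_N(\langle\cdot,u_\omega\rangle)]=O(1/N),\qquad
\partial_\varphi P_\varphi[G\,d_N(\langle\cdot,u_\omega\rangle)]=O(1/N).
\end{equation}
Indeed, write $d(x,\theta)=\sum_{k\neq0}c_k(x)e^{ik\theta}$. Each derivative of $c_k$ is bounded on compact sets, uniformly in $k$. The $k$th term of the projection is an integral in $y$, with a smooth compactly supported amplitude and with phase $kN(x\cos(\omega-\varphi)+y\sin(\omega-\varphi))$. Taking $j$ derivatives in $(x,\varphi)$ costs a factor $(|k|N)^j$. By (c), integrating by parts $j+2$ times in $y$ then leaves $O((kN)^{-2})$. Summing over $k$ proves (\ref{osc}).

In each of the two cases below we multiply $G$ by an even function with values in $[0,2]$, obtaining $F\geq-2\delta\mathbf{1}_D$. The errors $e_i=P_iF-q(1+d_N)$ belong to $\mathcal{E}_b$ and have the same integral. We take $\sigma$ from Lemma 3.2 and use the functions $F-\sigma$. It suffices to check that $\|\sigma\|_0\leq\delta$, and that $\sigma=O_N(1)$.

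\medskip\noindent\textit{The case $\alpha\geq\varepsilon$.} Take $F=G\cdot(1+d_N(x_1)+d_N(x_2)+d_N(x_3))$. Then $e_i=\sum_{j\neq i}P_i[G\,d_N(x_j)]=O(1/N)$ by (\ref{sines}) and (\ref{osc}). Thus $\sigma=O(1/N)$, which is enough for large $N$.

\medskip\noindent\textit{The case $\alpha\leq\varepsilon'$, $\beta\geq\varepsilon$.} Now the two close lines share one term: take $F=G\cdot(1+d_N(x_1)+d_N(x_3))$. Then
$$e_1=P_1[G\,d_N(x_3)],\qquad e_2=P_2[G\,d_N(x_3)]+r,\qquad e_3=P_3[G\,d_N(x_1)],$$
where $r=P_2[G\cdot(d_N(x_1)-d_N(x_2))]$. By (\ref{osc}), $e_1$ and $e_3$ are $O(1/N)$. By (\ref{sines}), the second estimate in (\ref{osc}) applies with $\omega=-\beta$ for all $\varphi\in[0,\alpha]$. Hence $e_2-e_1=r+O(\alpha/N)$.

We show that $r=O_N(\alpha^2)$. Put $M(x)=\int yG(xu_\alpha+yu_\alpha^\perp)dy$. At the point $xu_\alpha+yu_\alpha^\perp$ we have $x_2=x$ and $x_1=x\cos\alpha-y\sin\alpha$, so
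$$r=-\alpha\,d_N'\,M+O_N(\alpha^2).$$
On the other hand, differentiation under the integral sign gives $\partial_\varphi P_\varphi G|_{\varphi=\alpha}=-M'$. Taylor's formula in $\varphi$, for this fixed $G$, together with (a) and (c), yields
$$0=P_1G-P_2G=\alpha M'+O(\alpha^2).$$
So $M'=O(\alpha)$. Since $M$ vanishes outside $[-b,b]$, also $M=O(\alpha)$, and $r=O_N(\alpha^2)$.

Lemma 3.2 and $\beta\geq\varepsilon$ now give $\sigma=O(1/N)+O_N(\alpha)$. Take $N$ large and then $\varepsilon'$ small. $\square$

\head{The general case.} We now combine many frequencies in order to concentrate most of the mass on a set of small length.

\stmt{Proposition 3.6.} Let $f\in\mathcal{E}_b$ be a probability density which is $\delta$-good on $\mathcal{T}$ for every $\delta>0$. Let $0<\eta<1$, and let $h_1,\ldots,h_p$ be continuous on $[-1,1]$. There is an even smooth function $w>0$ such that
\begin{itemize}
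\item[(i)] $fw+\frac{\eta}{2}\mathbf{1}_{(-1,1)}$ has a coupling at every point of $\mathcal{T}$;
\item[(ii)] $|\int h_jfw-\int h_jf|\leq\eta$ for $j=1,\ldots,p$;
\item[(iii)] the open set $\{x\in(-1,1):w(x)>\eta\}$ has Lebesgue measure at most $3\eta$.
\end{itemize}

\stmt{Proof.} \textit{A function which depends little on each variable.} Let $Z\sim N(0,1/2)$. Choose a continuous $\chi:\R\to[0,1]$, equal to 1 near $0$, with $\E\chi(Z)<\eta$. Choose a smooth $\psi\geq0$, with compact support in $\{\chi=1\}$, such that $\E\psi(Z)=1$. On the torus $(\R/2\pi\mathbb{Z})^K$, with its uniform probability, put
$$S(\theta)=\frac{1}{\sqrt K}\sum_{k=1}^K\cos\theta_k,\qquad W=\frac{\eta+\psi(S)}{\eta+\E\psi(S)},\qquad\lambda=\frac{2\|\psi'\|_0}{\sqrt K}.$$
By the central limit theorem we can fix $K$ so large that
\begin{equation}\label{K}
1\leq\eta+\E\psi(S)\leq2,\qquad\E\chi(S)\leq\eta,\qquad\lambda\leq\frac{\eta}{6},\qquad2\lambda B_{b,3}\|f\|_0\leq\frac{\eta}{4\pi}.
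\end{equation}
Then $\E W=1$ and $W\geq\eta/2$, and changing one coordinate changes $W$ by at most $\lambda$. For $J\subset\{1,\ldots,K\}$ let $W_J=\E(W\,|\,\theta_j,\ j\in J)$. These functions are smooth and even in each variable, with $W_\emptyset=1$ and
\begin{equation}\label{incr}
W_J\geq\eta/2,\qquad|W_{J\cup\{k\}}-W_J|\leq\lambda .
\end{equation}

\medskip\noindent\textit{The choice of the frequencies.} Put $\delta=3^{-K}\eta/(4\pi)$ and $\varepsilon_0=1$. We choose $N_1,\varepsilon_1,N_2,\varepsilon_2,\ldots,N_K,\varepsilon_K$ in this order, with $0<\varepsilon_k<\varepsilon_{k-1}$. Let $w_J(x)$ be the value of $W_J$ at $\theta_j=N_jx$, $j\in J$, and let
$$\mathcal{T}_J=\{(\alpha,\beta)\in\mathcal{T}:\ \alpha,\beta\notin(\varepsilon_j,\varepsilon_{j-1})\ \mbox{for all}\ j\in J\}.$$
After the $k$th step we require that
\begin{equation}\label{ind}
fw_J\ \mbox{is}\ 3^k\delta\mbox{-good on}\ \mathcal{T}_J\ \mbox{for every}\ J\subset\{1,\ldots,k\}.
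\end{equation}
For $k=0$ this is the hypothesis on $f$. Assume it for $k-1$. Only the sets $J'=J\cup\{k\}$ with $J\subset\{1,\ldots,k-1\}$ need attention. Let $d(x,\theta)$ be the value of $W_{J'}/W_J-1$ at $\theta_j=N_jx$ for $j\in J$ and $\theta_k=\theta$. It has mean zero in $\theta$, it has the symmetry required in Lemma 3.5, and $|d|\leq2\lambda/\eta\leq1/3$.

Apply Lemma 3.5 with $q=fw_J$, $\mathcal{C}=\mathcal{T}_J$ and $\varepsilon=\varepsilon_{k-1}$. There are finitely many $J$, so any sufficiently large $N_k$ suits them all. Then, for all small $\varepsilon_k$, the function $fw_{J'}=q(1+d_{N_k})$ is $3^k\delta$-good on
$$\{(\alpha,\beta)\in\mathcal{T}_J:\ \beta\geq\varepsilon_{k-1},\ \alpha\notin(\varepsilon_k,\varepsilon_{k-1})\}.$$
By Lemma 3.4, for small $\varepsilon_k$ it is also $3^k\delta$-good on $\{\beta\leq\varepsilon_k\}$. These two sets cover $\mathcal{T}_{J'}$, which proves (\ref{ind}).

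We make one more demand on $N_k$. For a continuous function $H(x,\theta)$ put
$$I_k(H)=\int_{-1}^1\E\,H(x,N_1x,\ldots,N_kx,\theta_{k+1},\ldots,\theta_K)\,dx .$$
Approximation by trigonometric polynomials in $\theta_k$ and the Riemann--Lebesgue lemma show that $I_k(H)\to I_{k-1}(H)$ as $N_k\to\infty$. We take $N_k$ so large that $|I_k(H)-I_{k-1}(H)|\leq\eta/K$ for the $p+1$ functions $H=h_j(x)f(x)W(\theta)$ and $H=\chi(S(\theta))$.

\medskip\noindent\textit{Conclusion.} Let $w(x)=W(N_1x,\ldots,N_Kx)$. Property (ii) follows from the last demand and from $\E W=1$. If $W>\eta$ then $\psi(S)>0$ and so $\chi(S)=1$. The set in (iii) therefore has measure at most $I_K(\chi(S))\leq2\E\chi(S)+\eta\leq3\eta$.

For (i), fix $(\alpha,\beta)\in\mathcal{T}$. Let $J$ be the set of those $j$ for which $(\varepsilon_j,\varepsilon_{j-1})$ contains neither $\alpha$ nor $\beta$. These intervals are disjoint, so $J$ omits at most two indices, and $|w-w_J|\leq2\lambda$ by (\ref{incr}). Since $(\alpha,\beta)\in\mathcal{T}_J$, (\ref{ind}) gives a function $G\geq-\frac{\eta}{4\pi}\mathbf{1}_D$ whose three projections are $fw_J$. Lemma 3.3 and (\ref{K}) give a function $\sigma\geq-\frac{\eta}{4\pi}\mathbf{1}_D$ whose three projections are $f(w-w_J)$. By (\ref{arch}), $G+\sigma+\eta A$ is nonnegative, and it is the required coupling. $\square$

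\stmt{Proof of Theorem 3.1.} Let $\mathcal{O}_m$ be the set of $\mu\in\mathcal{U}$ which have no atom of mass $\geq1/m$ and satisfy $\mu(U)>1-1/m$ for some open set $U$ of Lebesgue measure less than $1/m$. Both conditions are open for weak convergence on $[-1,1]$. The intersection of the $\mathcal{O}_m$ is exactly the set of singular continuous elements of $\mathcal{U}$. By Baire's theorem it is enough to prove that each $\mathcal{O}_m$ is dense.

Let $\mu\in\mathcal{U}$ and $0<t<1/2$. For each $(\alpha,\beta)$ take a coupling of $\mu$ and average it with its image by $v\mapsto-v$. Contract it by the factor $1-2t$, and convolve it with a fixed smooth radial probability density supported in $\{|v|\leq t\}$. We obtain couplings of one and the same density $f\in\mathcal{E}_{1-t}$, and $f\to\mu$ weakly as $t\to0$.

For any $\varepsilon>0$, these couplings satisfy (a), (b) and (c) on $\{\beta\geq\varepsilon\}$. Indeed, their derivatives are bounded by those of the convolving density, and they live in the parallelograms $\{|x_1|,|x_3|\leq1\}$, which are uniformly bounded for $\beta\geq\varepsilon$. Together with Lemma 3.4, this shows that $f$ is $\delta$-good on $\mathcal{T}$ for every $\delta>0$.

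Apply Proposition 3.6 with $h_1=1$ and arbitrary $h_2,\ldots,h_p$. The function $fw+\frac{\eta}{2}\mathbf{1}_{(-1,1)}$ has integral in $[1,1+2\eta]$. After normalization it is the density of a law $\nu\in\mathcal{U}$, which gives mass at least $1-2\eta$ to the set in (iii). Hence $\nu\in\mathcal{O}_m$ if $3\eta<1/m$. By (ii), $\int h_jd\nu\to\int h_jf$ as $\eta\to0$. Thus $\mathcal{O}_m$ meets every neighborhood of $f$, and is dense. $\square$

\section{The use of nearly parallel lines for restricting the margins}

We now show that Theorem 3.1 has no counterpart in any higher dimension.

\stmt{Theorem 4.1.} If $n\geq4$, every centered $n$-universal law is absolutely continuous on $\R\setminus\{0\}$.

\medskip
We shall deduce this from a lemma about three lines which merge. It says that, in the limit, the singular part of the margin has to lie on the common line.

\stmt{Lemma 4.2.} Let $\mu$ have a finite first moment, and let $\varepsilon_k$ be positive numbers tending to $0$. Suppose that $X_k$ and $X_k\cos\varepsilon_k\pm Y_k\sin\varepsilon_k$ all have law $\mu$, and that $(X_k,Y_k)$ converges in law to $(X,Y)$. Then, for every Borel set $E$ with Lebesgue measure $|E|$,
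$$\E\left(Y^2\mathbf{1}_E(X)\right)\leq|E|\;\E|X| .$$

\stmt{Proof.} Let $\psi\geq0$ be continuous with compact support, and let $h'(x)=\int_{-\infty}^x\psi$. Then $h$ is Lipschitz with constant $\int\psi$, and
$$h(x+y)+h(x-y)-2h(x)=y^2\int_{-1}^1(1-|t|)\psi(x+ty)\,dt .$$
Write $c=\cos\varepsilon_k$ and $s=\sin\varepsilon_k$, substitute $(x,y)=(cX_k,sY_k)$ and take expectations. Since the three laws are equal,
$$\E\left(Y_k^2\int_{-1}^1(1-|t|)\psi(cX_k+tsY_k)dt\right)=\frac{2\,\E(h(X_k)-h(cX_k))}{s^2}\leq\frac{2\,\E|X|}{1+c}\int\psi .$$
By Skorokhod's representation we may assume that $(X_k,Y_k)$ converges almost surely. Fatou's lemma then gives $\E(Y^2\psi(X))\leq\E|X|\int\psi$. As $\psi$ is arbitrary, the inequality between measures follows. $\square$

\stmt{Proof of Theorem 4.1.} The matrices $\mathrm{diag}(R,I_{n-4})$ show that an $n$-universal law $\mu$ is 4-universal. Fix $\theta\in(0,\pi/2)$. For large $k$, apply Lemma 2.1 to the angles $0,\ 1/k,\ -1/k,\ \theta$. The resulting vectors $(X_k,Y_k)$ are tight, since two of their projections are fixed. Let $(X,Y)$ be a limit in law along a subsequence. Both $X$ and $X\cos\theta+Y\sin\theta$ have law $\mu$.

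Let $E\subset\R\setminus\{0\}$ be a Borel set with $|E|=0$. By Lemma 4.2, $Y=0$ almost surely on $\{X\in E\}$. On this event, therefore, $X\cos\theta+Y\sin\theta\in(\cos\theta)E$. Since $\theta$ was arbitrary, we have proved that $\mu(E)\leq\mu(cE)$ for all $c\in(0,1)$. By Fubini's theorem,
$$\mu(E)\leq\int_0^1\mu(cE)\,dc=\int\left|\{c\in(0,1):x/c\in E\}\right|\,\mu(dx).$$
The set inside the last integral is empty for $x=0$ and has measure zero for $x\neq0$. Hence $\mu(E)=0$. $\square$

\head{Comments.} The atom at $0$ cannot be excluded, since mixing a joint law with the point mass at the origin preserves its correlations. Nor can we assert that the density is continuous. Let $e$ be any even measurable function vanishing outside $[-1/2,1/2]$, with $\int e=0$ and $|e|\leq1/(2\pi B_{3/4,5})$. Apply Lemma 3.3 to mollifications of $e$, add $A$, and pass to a weak limit. This shows that $\frac12\mathbf{1}_{(-1,1)}+e$ is a 5-universal density.

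\medskip
With only three lines, there is still a limit to how small a set of positive mass can be.

\stmt{Theorem 4.3.} Let $\mu$ be centered and 3-universal, and let $E\subset\R\setminus\{0\}$ be compact with $\mu(E)>0$. There is $c>0$ such that, for $0<\delta<1$, at least $c\,\delta^{-1/2}$ intervals of length $\delta$ are needed to cover $E$. Consequently $\mu$ vanishes on the Borel subsets of $\R\setminus\{0\}$ of packing dimension less than $1/2$. In particular it has no atom outside $0$.

\stmt{Proof.} Put $m=\mu(E)$. Choose $r>0$ such that the $r$-neighborhood $E_r$ of $E$ satisfies $\mu(E_r\setminus E)\leq m/8$. Let $X_1,X_2,X_3$ be the three projections of a random vector whose law is a coupling at $(\alpha,\beta)$. For $j=2,3$ we have $\E(X_1-X_j)^2\leq\beta^2\E X_1^2$. So there is $\beta_0\in(0,\pi/3)$ such that $\mathbb{P}(|X_1-X_j|\geq r)\leq m/8$ whenever $\beta<\beta_0$. Then $\mathbb{P}(X_1\in E,X_j\notin E)\leq m/4$, and
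$$\mathbb{P}(X_1,X_2,X_3\in E)\geq m/2 .$$
Moreover,
$$X_1=sX_2+tX_3,\qquad(s,t)=\frac{(\sin\beta,\sin\alpha)}{\sin(\alpha+\beta)} .$$
The numbers $s,t$ are the other two sides of the triangle with base 1 and base angles $\alpha,\beta$. Hence the pairs $(s,t)$ obtained for $0<\alpha<\beta<\beta_0$ fill an open set, which contains a closed square $\Sigma$.

The set $\{(x,s,t)\in E\times\Sigma:x\in sE+tE\}$ is compact, and its section at each $(s,t)$ has $\mu$-measure at least $m/2$. By Fubini's theorem there is $x\in E$ such that $\Sigma_x=\{(s,t)\in\Sigma:x\in sE+tE\}$ has positive area.

Suppose that $E$ is covered by $M$ intervals of length $\delta$, containing points $z_1,\ldots,z_M$ of $E$ respectively. Then $\Sigma_x$ is covered by the $M^2$ strips $\{|sz_j+tz_k-x|\leq C\delta\}$, where $C=\max_\Sigma(s+t)$. Since $E$ is bounded away from $0$, each strip meets $\Sigma$ in an area $O(\delta)$. Thus $M^2\delta$ is bounded below.

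Finally, a set of packing dimension less than $1/2$ is covered by countably many compact sets of upper box dimension less than $1/2$. By what we have just proved, their intersections with the sets $\{|x|\geq1/k\}$ are $\mu$-null. $\square$

\stmt{Comment.} Our construction does not determine the dimension of the laws in Theorem 3.1, and we do not know whether the value $1/2$ in Theorem 4.3 can be approached.

\section{References}

\noindent\textsc{Devroye, L. and Letac, G.} (2010) ``Copulas in three dimensions with prescribed correlations'' arXiv:1004.3146.

\vspace{3mm}\noindent\textsc{Devroye, L. and Letac, G.} (2015) ``Copulas with prescribed correlation matrix'' \textit{S\'eminaire de Probabilit\'es XLVII}, Lecture Notes in Math. \textbf{2137}, Springer, 585-601.

\vspace{3mm}\noindent\textsc{Joe, H.} (2006) ``Range of correlation matrices for dependent random variables with given marginal distributions'' \textit{Advances in Distribution Theory, Order Statistics, and Inference}, Birkh\"auser, Boston, 125-142.

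\vspace{3mm}\noindent\textsc{Kahane, J.-P.} (1969) ``Trois notes sur les ensembles parfaits lin\'eaires'' \textit{Enseignement Math.}, \textbf{15}, 185-192.

\vspace{3mm}\noindent\textsc{Phillips, C.} (2026) ``Two short proofs of incompatibility for correlation matrices'' arXiv:2609.14610.

\vspace{3mm}\noindent\textsc{Piranian, G.} (1966) ``Two monotonic, singular, uniformly almost smooth functions'' \textit{Duke Math. J.}, \textbf{33}, 255-262.

\vspace{3mm}\noindent\textsc{Riesz, F.} (1918) ``\"Uber die Fourierkoeffizienten einer stetigen Funktion von beschr\"ankter Schwankung'' \textit{Math. Z.}, \textbf{2}, 312-315.

\vspace{3mm}\noindent\textsc{Smith, K. T., Solmon, D. C. and Wagner, S. L.} (1977) ``Practical and mathematical aspects of the problem of reconstructing objects from radiographs'' \textit{Bull. Amer. Math. Soc.}, \textbf{83}, 1227-1270.

\vspace{3mm}\noindent\textsc{Wang, B. and Wang, R.} (2016) ``Joint mixability'' \textit{Math. Oper. Res.}, \textbf{41}, 808-826.

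\vspace{3mm}\noindent\textsc{Wang, B., Wang, R. and Wang, Y.} (2019) ``Compatible matrices of Spearman's rank correlation'' \textit{Statist. Probab. Lett.}, \textbf{151}, 67-72.

\vspace{3mm}\noindent\textsc{Wang, R. and Zhang, Z.} (2026) ``The exact dimensional threshold for Spearman rank-correlation compatibility'' arXiv:2609.16278.

\vspace{3mm}\noindent\textsc{Ycart, B.} (1985) ``Extreme points in convex sets of symmetric matrices'' \textit{Proc. Amer. Math. Soc.}, \textbf{95}, 607-612.

\end{document}
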